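# The learnability frontier for k-valued categorial dependency grammars

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when Categorial Dependency Grammars (CDG) with at most $k$ types per word are learnable from positive examples. Béchet and Foret left open whether such grammars, with iterated types, can be learned from labelled dependency structures. We show that they can, by an incremental algorithm with polynomial update time which also learns the $K$-star revealing grammars. We then allow an arbitrary finite set of regular languages as argument constructors. For strings, unlabelled structures and labelled structures, we give a necessary and sufficient condition for learnability. The conditions do not depend on $k$. They are forms of the finite power property of regular languages, and deciding them is PSPACE-complete. Whenever learning from full dependency structures is possible, sentences annotated with two integers are already enough. We also settle the question left open for labelled functor-argument structures: learning is possible if the number of governors of a word is bounded, and impossible without such a bound, even for rigid grammars.

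**Keywords** Grammatical inference · Categorial grammar · Dependency grammar · Incremental learning · Iterated types · Finite power property

## 1 Introduction

This paper determines when dependency grammars with a bounded number of types per word can be inferred from the sentences or structures that they generate.

### 1.1 Categorial dependency grammars

A Categorial Dependency Grammar (Dikovsky 2004; Dekhtyar et al. 2015) assigns types to words and generates *dependency structures* (DS). The arguments of a type describe the local subordinates of a word, and its polarized valencies describe discontinuous dependencies. An *iterated* argument $d^*$ stands for any number of subordinates through the dependency $d$, such as the modifiers of a noun.

Iteration is one argument *constructor* among several. Others are optional arguments $d^?$, iterated choices $(a|b)^*$ (Béchet et al. 2011) and iterated sequences $(ab)^*$ (Béchet and Foret 2016b). We treat them together, by allowing any finite set $\mathcal R$ of regular languages as constructors. Grammars that use only the constructors $d^*$ are called *standard*.

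### 1.2 Grammatical inference

We work with identification in the limit (Gold 1967). The central positive result for categorial grammars is due to Kanazawa (1998): the $k$-valued classical grammars, which have at most $k$ types per word, are learnable from functor-argument (FA) structures and from strings. It rests on finite elasticity (Wright 1989; Motoki et al. 1991). Béchet et al. (2004) obtained its analogue for an early form of CDG without optional or iterated types. They also showed that, with iteration, even *rigid* (1-valued) CDG are not learnable from strings.

Béchet and Foret (2021), following Béchet et al. (2010), extend this negative result to unlabelled FA structures and unlabelled DS. For *labelled* structures, which are what treebanks provide, their negative results need unboundedly many types per word. Their positive results concern the $K$-star revealing grammars, which cannot distinguish $K$ repetitions from arbitrarily many.

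In Sects. 3.4 and 3.5 of that paper, they leave open whether rigid or $k$-valued CDG are learnable from labelled FA structures or from labelled DS. They also ask how much information a learner needs, and where the frontier of learnability lies. Finite elasticity does not answer these questions, since the argument lists $(A^*B^*)^n$ give an infinite ascending chain of rigid DS-languages.

The frontier turns out to come from automata theory. A language $L$ containing the empty word has the *finite power property* if $L^*=L^n$ for some $n$. Simon (1978) and Hashiguchi (1979) proved this property decidable for regular languages. Afonin and Hazova (2005) decided finiteness for finitely generated semigroups of regular languages, and our Lemma 7 is close to that work. In learning theory, Kobayashi and Yokomori (1994) gave a sufficient condition for concatenation to preserve finite elasticity. We know of no earlier characterization of learnability by the finite power property.

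### 1.3 Main results of the paper

Call a constructor *nullable* if it contains the empty word. The set $\mathcal R$ is *limited* if every union of nullable constructors has the finite power property. It is *self-limited* if this holds when only factors of words of the constructors are considered (Definition 6). The *degree* of a grammar is the largest number of discontinuous governors that a type requires. Let $\mathcal{CDG}_{k,g}(\mathcal R)$ be the class of $k$-valued grammars over $\mathcal R$ of degree at most $g$.

**Theorem 1** *Let $\mathcal R$ be a finite set of regular constructors, $k\ge1$ and $1\le g<\infty$. The class $\mathcal{CDG}_{k,g}(\mathcal R)$ is learnable*

1. *from strings iff $\mathcal R$ is limited;*
2. *from unlabelled DS, and likewise from unlabelled FA structures, iff $\mathcal R$ is limited or all its constructors are finite;*
3. *from labelled DS, and likewise from labelled FA structures, iff $\mathcal R$ is self-limited. In this case, learning from labelled DS can be incremental.*

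*For $g=\infty$, the statements on DS remain true, but the class is never learnable from strings or FA structures. Each of the three conditions on $\mathcal R$ is PSPACE-complete.*

**Table 1** Learnability of $k$-valued grammars of degree at most $g$, for $1\le g<\infty$

| Constructors | Strings | Unlabelled structures | Labelled structures |
|---|---|---|---|
| Any non-nullable ones, such as $d^+$ or $(ab)^+$ | yes | yes | yes |
| $d^*$ for a single name $d$ | yes | yes | yes |
| Optional arguments $d^?$ only | no | yes | yes |
| Standard: $d^*$ for two or more names | no | no | **yes** |
| Standard, plus optional arguments, iterated choices or iterated sequences | no | no | no |

The bold entry of Table 1 answers the two open questions, subject to the bound on the degree in the case of FA structures. The first row shows that unbounded repetition alone is harmless: every obstruction in the table involves arguments that may be absent.

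For standard CDG we also give an explicit incremental algorithm with polynomial update time (Theorem 4). It learns a class containing both the $k$-valued and the $K$-star revealing grammars.

### 1.4 Organization of the paper

Section 2 gives the definitions. Section 3 contains the negative results. Section 4 presents the algorithm for standard CDG, and Sect. 5 proves the positive results for arbitrary constructors. Section 6 shows how to check the conditions, and Sect. 7 concludes.

## 2 Background

### 2.1 Categorial dependency grammars

Fix finite sets $W$ of words, $\mathbf C$ of local dependency names and $\mathbf V$ of valency names, and an axiom $S\in\mathbf C$. Each $v\in\mathbf V$ gives two positive valencies $\nearrow v,\nwarrow v$, two negative valencies $\searrow v,\swarrow v$, and two anchors $\#(\searrow v),\#(\swarrow v)$. The alphabet $\Sigma$ consists of the local names, the anchors and a mark $\diamond$.

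**Definition 1 (Types)** A *constructor* is a nonempty regular language over $\mathbf C$. Let $\mathcal R$ be a finite set of constructors. An *item* is a letter of $\Sigma$ or a member of $\mathcal R$. A *product* $\pi$ is a finite sequence of items, and $[\![\pi]\!]\subseteq\Sigma^*$ is their concatenation. A *body* is a product with exactly one $\diamond$.

A *type* is an expression $[h:\pi]^P$. Its *head* $h$ is a local name or an anchor, $\pi$ is a body, and its *potential* $P$ is a finite multiset of valencies.

A body lists the arguments in sentence order, with $\diamond$ at the place of the word itself. Thus the type usually written $[l_m\backslash\cdots\backslash l_1\backslash h/r_1/\cdots/r_n]^P$ becomes $[h:l_1\cdots l_m\diamond r_n\cdots r_1]^P$.

**Definition 2 (Dependency structures and vicinities)** A DS on a sentence $w_1\cdots w_n$ has two parts. The first is a projective tree on the positions, with arcs labelled by local names or anchors. The second is a multiset of *discontinuous* arcs between distinct positions, labelled by valency names. The *vicinity* of position $i$ is $[h_i:z_i]^{P_i}$, where:

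- $h_i$ is the label of the tree arc entering $i$, or $S$ at the root;
- the *frame* $z_i\in\Sigma^*$ lists the labels of the tree arcs leaving $i$ in sentence order, with $\diamond$ at the place of $i$;
- $P_i$ has one valency for each end of a discontinuous arc at $i$. A rightward arc named $v$ gives $\nearrow v$ at its source and $\searrow v$ at its target. A leftward arc gives $\nwarrow v$ at its source and $\swarrow v$ at its target.

Read $(\nearrow v,\searrow v)$ and $(\swarrow v,\nwarrow v)$ as pairs of brackets, and list the closing brackets first in each $P_i$. We require that the discontinuous arcs be exactly the matching pairs of $P_1\cdots P_n$, each kind of bracket being matched separately.

The *degree* of a DS is the largest number of discontinuous arcs entering one position.

**Definition 3 (Grammars)** A grammar $G$ is a finite set of *entries* $w\mapsto[h:\pi]^P$. The *signature* of this entry is $(w,h,P)$. For a signature $s$, let $\mathrm{Fr}_G(s)$ be the union of the languages $[\![\pi]\!]$ over the entries with signature $s$. The DS-language $\Delta(G)$ is defined by

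$$D\in\Delta(G)\iff z_i\in \mathrm{Fr}_G(w_i,h_i,P_i)\ \text{ for every position } i \text{ of } D. \tag{1}$$

The grammar is *$k$-valued* if each word has at most $k$ entries. Its *degree* is the largest number of negative valencies in one of its types.

For standard CDG, (1) describes the structures built by the usual calculus. The elimination and iteration rules build the tree, and the "first available" rule matches the brackets independently of them. A potential in which an opening bracket precedes its dual would force a loop and cannot be used. In other potentials the order is irrelevant. See Béchet and Foret (2021, Theorem 1, Definition 27 and Lemma 29). As their notion of vicinity requires, each pairing contributes its own arc, so that potentials can be read from the DS.

### 2.2 Observations, learnability and limit points

**Definition 4 (Observation scheme)** An *observation scheme* is a computable map $\alpha$ which sends each DS $D$ to a finite nonempty set of finite objects, from each of which the sentence of $D$ is computable. We put $\alpha(G)=\bigcup_{D\in\Delta(G)}\alpha(D)$. The scheme *reveals* a feature if any two DS with a common observation agree on it.

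Theorem 1 concerns five schemes. The *string* is the sentence, the *labelled DS* is $D$ itself, and the *unlabelled DS* is $D$ with the names on its arcs erased. A *labelled FA structure* is a binary tree recording an order in which the tree arcs of $D$ can be eliminated. Each internal node shows the direction and the name of one arc. An *unlabelled FA structure* shows the directions only. FA structures reveal the tree of $D$, with or without its labels, and omit the discontinuous arcs.

For every scheme, the relation $o\in\alpha(G)$ is decidable, since one can list the finitely many DS of $G$ on a given sentence.

**Definition 5 (Learning)** An algorithm *learns* a class from $\alpha$ if, for each $G$ in the class and each enumeration of $\alpha(G)$, its outputs stabilize on a grammar $H$ with $\alpha(H)=\alpha(G)$. An algorithm working from labelled DS, with successive outputs $H_1,H_2,\dots$, is *incremental* if it is:

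- *monotonic*: $\mathrm{Fr}_{H_i}(s)\subseteq \mathrm{Fr}_{H_{i+1}}(s)$ for all $s$;
- *faithful*: $\Delta(H_i)\subseteq\Delta(G)$;
- *expansive*: $\Delta(H_i)$ contains the first $i$ examples.

These three requirements follow Béchet and Foret (2021). The outputs of our incremental learners need not belong to the target class. Those of the learners of Theorem 5 do.

We say that $\mathcal{CDG}_{k,g}(\mathcal R)$ is learnable if it is learnable for every choice of $W,\mathbf C,\mathbf V,S$ such that $\mathbf C$ contains the names used in $\mathcal R$.

A class has a *limit point* if it contains languages $L_1\subseteq L_2\subseteq\cdots$ and their union, and no $L_n$ equals the union. Such a class is not learnable (see Kanazawa 1998).

In the other direction, a *characteristic sample* of $L$ in a class is a finite $T\subseteq L$ such that every language of the class containing $T$ contains $L$ (Angluin 1982). The next fact is known (Kobayashi 1996), and we recall its proof.

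**Lemma 1** *Let $(L_i)_{i\in\mathbb N}$ have uniformly decidable membership. If every $L_i$ has a characteristic sample in this family, the family is learnable, with outputs in the family.*

*Proof* At step $n$, call $i\le n$ consistent if $L_i$ contains the data. Let $O_n$ consist of the first $n$ possible observations. Output the least consistent $i$ such that $L_i\cap O_n\subseteq L_j$ for every consistent $j$, or $0$ if there is none.

Let $i_0$ be the least index of the target. Once its characteristic sample has appeared and $n\ge i_0$, the index $i_0$ passes the test. A consistent $i<i_0$ then has $L_i\supsetneq L_{i_0}$, so it fails the test for all large $n$. □

### 2.3 Limited sets of constructors

For a set $F\subseteq\mathcal R$ of nullable constructors, put $\Phi_F=\{\varepsilon\}\cup\bigcup F$. Let $\mathrm{Fact}(\mathcal R)$ be the set of factors (contiguous subwords) of the words of the constructors.

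**Definition 6 (Limitedness)** The set $\mathcal R$ is *limited on* $Z\subseteq\Sigma^*$, with constant $n\ge1$, if

$$\Phi_F^*\cap Z\subseteq\Phi_F^{\,n}\quad\text{for every set } F\subseteq\mathcal R\text{ of nullable constructors.}$$

It is *limited* if it is limited on $\Sigma^*$, and *self-limited* if it is limited on $\mathrm{Fact}(\mathcal R)$.

*Example 1* The set $\{a^*,b^*\}$ is not limited, because $(ab)^n$ needs $2n$ factors from $a^*\cup b^*$. It is self-limited, with constant 1. Adding $(ab)^*$ puts the words $(ab)^n$ in $\mathrm{Fact}(\mathcal R)$ and destroys self-limitedness.

Let $\pi_F$ be the product of the members of $F$ in some fixed order. Since they are nullable,

$$\Phi_F^{\,n}\subseteq[\![\pi_F^{\,n}]\!]\subseteq\Phi_F^{\,n|F|}. \tag{2}$$

## 3 Limit points

### 3.1 Grammars controlled by an automaton

Discontinuous dependencies let a rigid grammar impose any regular condition on a sequence of subordinates.

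Let $M$ be a finite automaton without empty transitions, with initial state $q_0$. Let $\eta$ map its transitions to local names, and let $\pi$ be a product of local names and constructors. Choose the axiom $S$ and a name $E$ that occur neither in $\mathcal R$, nor in $\pi$, nor among the values of $\eta$.

The grammar $G(M,\eta,\pi)$ uses the states as valency names. It has a word $c$, a word $e$ for each transition $e$ from a state $p$ to a state $q$, and a word $\bar f$ for each final state $f$:

$$c\mapsto[S:\diamond\,\pi E]^{\nearrow q_0},\qquad e\mapsto[\eta(e):\diamond]^{\searrow p\,\nearrow q},\qquad \bar f\mapsto[E:\diamond]^{\searrow f}.$$

This grammar is rigid and has degree 1.

**Lemma 2** *The sentences of $G(M,\eta,\pi)$ are the strings $c\,e_1\cdots e_r\bar f$ such that $e_1\cdots e_r$ is a run from $q_0$ to the final state $f$ and $\eta(e_1)\cdots\eta(e_r)\in[\![\pi]\!]$. Each has exactly one DS. This DS does not depend on $\pi$, and only its local names depend on $\eta$.*

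*Proof* Only $c$ has head $S$, only $c$ has arguments, and no argument is $S$. So $c$ comes first and governs all other words in the tree. Their heads spell a word of $[\![\pi]\!]E$.

After $c$, exactly one bracket is open. Each transition word must close that bracket and opens one new bracket, and $\bar f$ must close the last. Hence the potentials match exactly when the transitions form a run from $q_0$ to $f$. The discontinuous arcs then link each word to the next. □

### 3.2 Limit points for strings and structures

The chains below generalize the chain $(A^*B^*)^n$ of Béchet et al. (2004).

**Theorem 2** *For suitable $W,\mathbf C,\mathbf V,S$, the class $\mathcal{CDG}_{1,1}(\mathcal R)$ has a limit point:*

1. *for strings, if $\mathcal R$ is not limited;*
2. *for unlabelled DS and unlabelled FA structures, if $\mathcal R$ is not limited and has an infinite constructor;*
3. *for every observation scheme, if $\mathcal R$ is not self-limited.*

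*Proof* Given $F$, call $X\subseteq\Phi_F^*$ *unlimited* if it is contained in no $\Phi_F^n$. A finite set is never unlimited. If a finite union is unlimited, so is one of its parts.

(1) Choose $F$ with $\Phi_F^*$ unlimited. Let $M$ accept $\Phi_F^*$, let $\eta(e)$ be the letter read by $e$, and put $G_n=G(M,\eta,\pi_F^n)$. By Lemma 2 and (2), the string languages of the $G_n$ increase. Their union consists of all the strings $c\,e_1\cdots e_r\bar f$ given by accepting runs, and no $G_n$ generates all of these. The union is generated by the following rigid grammar, which uses the states as new local names:

$$c\mapsto[S:\diamond\,q_0],\qquad e\mapsto[p:\diamond\,q],\qquad \bar f\mapsto[f:\diamond].$$

(2) Choose $F$ in the same way, and let $R\in\mathcal R$ be infinite. Then $uy^*v\subseteq R$ for some words $u,y,v$ with $y\ne\varepsilon$. Split $\Phi_F^*$ by length modulo $|y|$ and discard finitely many words. For some $j\ge0$, the set

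$$X=\{x\in\Phi_F^*: |x|\in|uv|+j+|y|\,\mathbb N\}$$

is unlimited. Let $d$ be a letter of $y$ and put $Y=uy^*vd^j$. Each word of $X$ has the same length as some word of $Y$.

Let $M$ accept the words over pairs of names whose first projection is in $X$ and whose second projection is in $Y$. This language is regular. Let $\eta_1(e),\eta_2(e)$ be the two components of the letter read by $e$, and put

$$G_n=G(M,\eta_1,\pi_F^n),\qquad G_*=G(M,\eta_2,R\,d^j).$$

The grammar $G_*$ admits all accepting runs. The grammar $G_n$ admits those whose first projection is in $[\![\pi_F^n]\!]$. These sets of runs increase and exhaust the accepting runs, and none contains them all. By Lemma 2, a run has the same unlabelled DS and the same unlabelled FA structures in all these grammars.

(3) For some $F$ and some $R\in\mathcal R$, the factors of words of $R$ which lie in $\Phi_F^*$ form an unlimited set. In a trim automaton for $R$, choose for each state a word leading to it and a word leading from it to acceptance. This writes the set of factors of $R$ as a finite union of sets $\{x:uxv\in R\}$. So for some $u,v$, the regular set

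$$X=\{x\in\Phi_F^*:uxv\in R\}$$

is unlimited. Let $M$ accept $uXv$, let $\eta(e)$ be the letter read by $e$, and put

$$G_n=G(M,\eta,u\,\pi_F^n\,v),\qquad G_*=G(M,\eta,R).$$

The grammar $G_*$ admits all accepting runs, and $G_n$ admits a run on $uxv$ iff $x\in[\![\pi_F^n]\!]$. Thus the sets $\Delta(G_n)$ increase, with union $\Delta(G_*)$. Each $G_n$ misses a sentence of $G_*$, so $\alpha(G_n)\ne\alpha(G_*)$ for every scheme $\alpha$. □

### 3.3 A limit point for labelled functor-argument structures

A second obstruction appears when potentials are both hidden and unbounded.

**Theorem 3** *Rigid CDG of unbounded degree have a limit point for labelled FA structures, unlabelled FA structures and strings. This holds with one valency name and no constructors.*

*Proof* Let $G_n$ be

$$\begin{aligned}
&c\mapsto[S:\diamond AE]^{(\nearrow v)^n}, && e\mapsto[E:\diamond]^{(\searrow v)^n}, && o\mapsto[A:\diamond],\\
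&a\mapsto[A:\diamond AB]^{\searrow v}, && b\mapsto[B:\diamond]^{\nearrow v}.
\end{aligned}$$

Let $G_*$ be the same grammar with empty potentials. It generates the sentences $c\,a^jo\,b^je$ for $j\ge0$, each with a unique labelled tree. In $G_n$, such a sentence has the potential

$$(\nearrow v)^n(\searrow v)^j(\nearrow v)^j(\searrow v)^n,$$

which is well bracketed iff $j\le n$. So the labelled trees of $G_n$ are those of $G_*$ with $j\le n$. The three schemes depend only on these trees. □

### 3.4 A lower bound on the number of examples

The grammars of Sect. 3.1 also exclude identification from polynomial data in the sense of de la Higuera (1997).

**Proposition 1** *For each $n\ge1$ there is a standard rigid CDG $G$ with $O(n)$ symbols and $2^n$ labelled DS, such that removing any one DS from $\Delta(G)$ leaves the DS-language of a standard rigid CDG.*

*Proof* Let $M$ be a deterministic automaton with $O(n)$ transitions for $d^n(a_1|b_1)\cdots(a_n|b_n)d^n$, and let $\eta$ give the letters read. Put $\rho=a_1^*b_1^*\cdots a_n^*b_n^*$ and $G=G(M,\eta,d^*\rho\,d^*)$.

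Fix $y=y_1\cdots y_n$ with $y_j\in\{a_j,b_j\}$. Let $\rho_j$ be $\rho$ without the item $y_j^*$, and put $\pi_y=d^*\rho_1d\rho_2d\cdots d\rho_nd^*$. An accepted word $d^ny'd^n$ is in $[\![\pi_y]\!]$ iff $y'\in[\![\rho_j]\!]$ for some $j$, that is, iff $y'\ne y$. So $G(M,\eta,\pi_y)$ omits exactly one DS. □

Hence no learner of rigid CDG can guarantee a correct output for $G$ on all data containing some fixed proper subset of $\Delta(G)$. It would then fail on one of the smaller languages.

## 4 Incremental learning of iterated types

In this section all grammars are standard, and the examples are labelled DS.

### 4.1 Grammars with k exceptions

**Definition 7 (The class $\mathcal{CDG}^{K,k}$)** Let $K\ge1$ and $k\ge0$. A language $L\subseteq\Sigma^*$ is *$K$-pumpable* if $xd^Ky\in L$ implies $xd^{K+1}y\in L$ for every local name $d$. A grammar is in $\mathcal{CDG}^{K,k}$ if it has the same DS-language as a grammar $G$ in which every $\mathrm{Fr}_G(s)$ is the union of a $K$-pumpable language and at most $k$ languages of bodies.

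We recall the condition of Béchet and Foret (2021). Consider a segment of consecutive arguments on one side of a type, each of which is $d$ or is iterated. Suppose it contains at least $K$ occurrences of $d$, or an occurrence of $d^*$. The grammar $\mathcal C^K(G)$ is the closure of $G$ under adding the two types in which such a segment is replaced by $d^*$ or deleted. The grammar $G$ is *$K$-star revealing* if $\Delta(\mathcal C^K(G))=\Delta(G)$. A *simple $K$-star* type (Béchet and Foret 2016a) has, in particular, no such segment with $K$ occurrences of $d$.

**Lemma 3** *The class $\mathcal{CDG}^{K,k}$ contains the $k$-valued grammars and the $K$-star revealing grammars. It also contains every grammar in which each word has at most $k$ types that are not simple $K$-star.*

*Proof* The empty language is $K$-pumpable, which covers the $k$-valued grammars.

Suppose a body matches $xd^Ky$. If one of these $K$ letters is matched by an item $d^*$, the body also matches $xd^{K+1}y$. Otherwise, they are matched by $K$ items $d$ separated only by iterated items. This cannot happen in a simple $K$-star type. In $\mathcal C^K(G)$, the type with that segment replaced by $d^*$ is present, and it matches $xd^{K+1}y$. So the languages of simple $K$-star bodies and the sets $\mathrm{Fr}_{\mathcal C^K(G)}(s)$ are $K$-pumpable. Finally, unions of $K$-pumpable languages are $K$-pumpable. □

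### 4.2 Inference algorithm

No fixed number of repetitions proves that a $k$-valued grammar uses an iteration. The algorithm therefore compares examples with one another. A short frame bounds the number of obligatory arguments of any type that matches it. If the same type matches a longer repetition, that repetition must come from an iteration.

Write a frame as $z=a_1^{n_1}\cdots a_r^{n_r}$, with $n_i\ge1$ and $a_i\ne a_{i+1}$. The powers $a_i^{n_i}$ are its *blocks*, and $a_1\cdots a_r$ is its *pattern*.

**Definition 8 (Acceleration and chains)** Let $I$ be a nonempty set of indices of blocks of local names.

- The body $z^I$ is obtained from $z$ by inserting $a_i^*$ after block $i$, for each $i\in I$.
- We write $y\prec_I z$ if $y$ and $z$ have the same pattern and the same exponents outside $I$, and every exponent of $z$ in $I$ exceeds $|y|$.
- An *$I$-chain* is a sequence $z_0\prec_I\cdots\prec_I z_k$ in which every exponent of $z_0$ in $I$ is at least $K$.

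Thus $[\![z^I]\!]$ consists of the frames obtained from $z$ by increasing some of the exponents in $I$. Figure 1 gives the algorithm. Its generalization step resembles the acceleration of Karp and Miller (1969), with a different justification.

```
Algorithm ACC(K,k)
H := the empty grammar
for each new example D:
  for each position of D, with signature s = (w,h,P) and frame z:
    if z is not in Fr_H(s):
      for θ = K, ..., |z|:
        I := indices of the blocks of z that have a local name
             and length at least θ
        if I is nonempty, and H has iteration-free bodies
           z_0, ..., z_{k-1} with signature s such that
           z_0, ..., z_{k-1}, z is an I-chain:
          add  w ↦ [h : z^I]^P  to H
      add  w ↦ [h : z]^P  to H
  output H
```

**Fig. 1** Inference algorithm $\mathbf{ACC}^{(K,k)}$

*Example 2* Let $K=k=1$. Suppose that *ran* occurs with the frame $N\diamond A$, and later with $N\diamond A^4$. The first frame has length 3, so the two form a chain, and $N\diamond A^4A^*$ is added. The frames $N\diamond A^2$ and $N\diamond A^3$ are added if they occur. If $N\diamond A^{100}$ is the only frame ever seen, nothing is generalized.

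### 4.3 Learnability properties

**Lemma 4** *Let $L$ be the union of a $K$-pumpable language $L_0$ and at most $k$ languages of bodies. If an $I$-chain $z_0,\dots,z_k$ lies in $L$, then $[\![z_k^I]\!]\subseteq L$.*

*Proof* The exponents in $I$ increase along the chain. So they are all at least $K$, and $[\![z_k^I]\!]\subseteq[\![z_j^I]\!]$ for every $j$. If some $z_j$ is in $L_0$, pumping gives $[\![z_j^I]\!]\subseteq L_0$, and we are done.

Otherwise, two of the $k+1$ frames, say $z_j$ and $z_l$ with $j<l$, are matched by the same body $\pi$. As $\pi$ matches $z_j$, it has at most $|z_j|$ non-iterated items. Fix a match of $z_l$ by $\pi$. Each block of $z_l$ with index in $I$ has more than $|z_j|$ letters, so one of its letters is matched by an iterated item. These blocks can therefore be lengthened independently, and $[\![z_l^I]\!]\subseteq[\![\pi]\!]$. □

**Lemma 5** *The algorithm $\mathbf{ACC}^{(K,k)}$ stabilizes on every sequence of examples from a standard CDG.*

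*Proof* Suppose that infinitely many frames pass the test $z\notin\mathrm{Fr}_H(s)$. The target has finitely many signatures. Its frames have finitely many patterns, since a frame has no more blocks than a matching body has items. So infinitely many of these frames share a signature and a pattern. They are distinct, because each is added to $H$.

Extract a subsequence in which each exponent is constant or strictly increasing, and let $I$ index the increasing ones. The set $I$ is nonempty. It involves only local names, since other letters are not iterated.

Choose $\theta\ge K$ greater than all the constant exponents. Extract a further subsequence $z_0\prec_I z_1\prec_I\cdots$ whose exponents in $I$ are all at least $\theta$. When $z_k$ is processed, $z_0,\dots,z_{k-1}$ are in $H$, and the threshold $\theta$ selects exactly $I$. So $z_k^I$ is added. But $z_{k+1}\in[\![z_k^I]\!]$, so $z_{k+1}$ cannot pass the test. This is a contradiction. □

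**Theorem 4** *The algorithm $\mathbf{ACC}^{(K,k)}$ incrementally learns $\mathcal{CDG}^{K,k}$ from labelled DS. In particular, it learns all standard $k$-valued CDG. Each update uses only the current grammar and the new example, and takes time polynomial in their sizes. The size of the grammar is polynomial in the total size of the examples.*

*Proof* Take the target $G$ in the form given by Definition 7. The algorithm only adds entries, so it is monotonic. Every frame is matched once it has been processed, so it is expansive by (1).

The iteration-free bodies of $H$ are observed frames. By Lemma 4, $\mathrm{Fr}_H(s)\subseteq\mathrm{Fr}_G(s)$ at all times, so the algorithm is faithful. By Lemma 5 it stabilizes. The limit grammar generates every example and nothing outside $\Delta(G)$.

Testing $z\in\mathrm{Fr}_H(s)$ is a membership test for a finite automaton. For each of the at most $|z|$ thresholds, finding a chain is a longest path computation in the acyclic relation $\prec_I$. Finally, a frame $z$ adds at most $|z|+1$ entries, each with at most $2|z|$ items. □

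The algorithm needs no advance knowledge of the words, the names or the degree.

## 5 Learning with limited constructors

We return to an arbitrary finite set $\mathcal R$.

### 5.1 Width and short products

**Definition 9 (Width)** Let $U=\mathrm{Fact}(\mathcal R)\cup\Sigma\cup\{\varepsilon\}$. The *width* of a frame $z$ is the least $b$ with $z\in U^b$. The width of a DS is the largest width of its frames.

Each $U^b$ is closed under factors. A body with $b$ items matches only frames of width at most $b$. So the DS of any one grammar have bounded width.

**Lemma 6** *If $\mathcal R$ is self-limited with constant $n$, it is limited on $U^b$ with constant $(n+1)b$, for every $b\ge1$.*

*Proof* We have $\Phi_F^*\cap U\subseteq\Phi_F^n$, because a single letter in $\Phi_F^*$ belongs to $\Phi_F$. Let $z=f_1\cdots f_r=u_1\cdots u_b$, with $f_j\in\Phi_F\setminus\{\varepsilon\}$ and $u_i\in U$. At most $b-1$ of the $f_j$ cross a boundary between the $u_i$. Those lying inside a given $u_i$ concatenate to a word of $\Phi_F^*\cap U$. Hence $z\in\Phi_F^{\,nb+b-1}$. □

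Call two products *$Z$-equivalent* if their languages have the same intersection with $Z$. If $Z$ is closed under factors, this equivalence is compatible with concatenation.

**Lemma 7** *Let $Z$ be closed under factors, and let $\mathcal R$ be limited on $Z$ with constant $n$. A body with at most $m$ non-nullable items is $Z$-equivalent to a body with at most $(m+1)(n+1)^{|\mathcal R|}$ items.*

*Proof* Put $\ell_0=0$ and $\ell_r=n(\ell_{r-1}+1)$, so that $\ell_r<(n+1)^r$. We show by induction on $r$ that a product $\pi$ over a set $F$ of $r$ nullable constructors is $Z$-equivalent to a product over $F$ with at most $\ell_r$ items. The case $r=0$ is trivial.

For $r>0$, cut $\pi$ from left to right into shortest segments containing every member of $F$. This leaves a remainder which omits some member. If there are at least $n$ segments, let $\pi'$ consist of the first $n$. Then

$$\Phi_F^n\subseteq[\![\pi']\!]\subseteq[\![\pi]\!]\subseteq\Phi_F^*,$$

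so $\pi'$ is $Z$-equivalent to $\pi$, and we replace $\pi$ by $\pi'$.

In either case, $\pi$ now consists of at most $n$ pieces. Each is a product over a proper subset of $F$, followed by at most one item. Shortening each piece by induction leaves at most $\ell_r$ items.

Finally, apply this to the at most $m+1$ stretches of nullable items of the body. □

### 5.2 Characteristic samples

The extraction argument in the next proof is in the spirit of Wright's (1989) theorem on unions. It is applied relative to a set $Z$ that depends on the target, which is why the class itself need not have finite elasticity.

**Lemma 8** *Let $\alpha$ be an observation scheme, and assume that $g<\infty$ or that $\alpha$ reveals the degree. Let $G\in\mathcal{CDG}_{k,g}(\mathcal R)$. Let $Z$ be a factor-closed set on which $\mathcal R$ is limited, and which contains the frames of every DS $D$ with $\alpha(D)\cap\alpha(G)\neq\emptyset$. Then $\alpha(G)$ has a characteristic sample in $\{\alpha(H):H\in\mathcal{CDG}_{k,g}(\mathcal R)\}$.*

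*Proof* Suppose not. Then $\alpha(G)$ is infinite, say $\alpha(G)=\{o_1,o_2,\dots\}$. For each $j$, the class contains a grammar $H_j$ with

$$o_1,\dots,o_j\in\alpha(H_j)\quad\text{and}\quad\alpha(G)\not\subseteq\alpha(H_j).$$

Each $H_j$ has at most $k|W|$ entries. Passing to a subsequence, we may assume that they all have the same number of entries, which we arrange in numbered slots.

The *weight* of an entry is the number of its non-nullable items plus the size of its potential. An entry that matches a vicinity $[h:z]^P$ has weight at most $|z|+|P|$. Call two entries *similar* if they have the same signature and $Z$-equivalent bodies. By Lemma 7, the entries of bounded weight fall into finitely many similarity classes.

Treating the slots in turn, we can thus pass to a subsequence in which every slot is of one of two kinds. Either it is *growing*, and the weights of its entries tend to infinity, or it is *stable*, and all its entries are similar. Fix a grammar $H$ of this subsequence.

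Let $o\in\alpha(G)$. Only finitely many DS of degree at most $g$ have the observation $o$, since their sentence is fixed and their degree is bounded. Let $m$ bound $|z|+|P|$ over all their vicinities. Choose $H_j$ in the subsequence so that $o\in\alpha(H_j)$ and all its growing slots have weight greater than $m$.

Take $D\in\Delta(H_j)$ with $o\in\alpha(D)$. Every vicinity of $D$ is matched by an entry in a stable slot. The frames of $D$ lie in $Z$, so the similar entry of $H$ matches it too. By (1), $D\in\Delta(H)$, and hence $o\in\alpha(H)$.

This holds for every $o\in\alpha(G)$, contradicting $\alpha(G)\not\subseteq\alpha(H)$. □

**Theorem 5** *Let $\alpha$ be an observation scheme, and assume that $g<\infty$ or that $\alpha$ reveals the degree. Then $\mathcal{CDG}_{k,g}(\mathcal R)$ is learnable from $\alpha$, with outputs in the class, in each of the following cases:*

1. *$\mathcal R$ is limited;*
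2. *all constructors are finite and $\alpha$ reveals the unlabelled tree;*
3. *$\mathcal R$ is self-limited and $\alpha$ reveals the width.*

*Proof* By Lemmas 1 and 8, it suffices to find a set $Z$ for each target $G$. In case 1, take $Z=\Sigma^*$.

In case 2, the frames of $G$ have length at most some $b$. The same holds for any DS sharing an observation with a DS of $G$. Take for $Z$ the words of length at most $b$, on which $\mathcal R$ is limited with constant $b$.

In case 3, let $b$ bound the width of the DS of $G$. Take $Z=U^b$ and apply Lemma 6. □

Labelled DS and labelled FA structures reveal all frames, and hence the width. DS reveal the degree, with or without labels. So Theorem 5 gives all the positive statements of Theorem 1 except incrementality.

### 5.3 Incremental learning

**Theorem 6** *If $\mathcal R$ is self-limited, then $\mathcal{CDG}_{k,\infty}(\mathcal R)$ is incrementally learnable from labelled DS. The outputs are grammars with regular constructors, not necessarily taken from $\mathcal R$.*

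*Proof* For each signature $s$ seen so far, let $T_s$ be the set of frames observed with it, and let $b$ be their largest width. A *cover* of $T_s$ is a union of at most $k$ languages of bodies over $\mathcal R$ which contains $T_s$. The learner outputs a grammar $H$ with

$$\mathrm{Fr}_H(s)=U^b\cap\bigcap\{L:L\text{ is a cover of }T_s\}.$$

*Computability.* A body that matches no member of $T_s$ can be dropped from a cover. The remaining bodies have at most $\max_{z\in T_s}|z|$ non-nullable items. By Lemmas 6 and 7, they can be replaced by $U^b$-equivalent bodies whose length has a computable bound. So finitely many covers suffice, and $\mathrm{Fr}_H(s)$ is effectively regular. Its words contain boundedly many letters outside $\mathbf C$. Cutting its minimal automaton at these letters writes it canonically as a finite union of languages of bodies with regular constructors.

*Incrementality.* We have $T_s\subseteq\mathrm{Fr}_H(s)$, so the learner is expansive. For the target $G$, the set $\mathrm{Fr}_G(s)$ is a cover, so the learner is faithful. When $T_s$ grows, $b$ cannot decrease and the family of covers cannot grow, so it is monotonic.

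*Stabilization.* By Lemmas 6 and 8, $\Delta(G)$ has a characteristic sample among the $2k$-valued grammars. Suppose that it has appeared in the data. Let $L$ be a cover of $T_s$, and replace the entries of $G$ with signature $s$ by the bodies of $L$. The new grammar is $2k$-valued and generates the data. It therefore generates all of $\Delta(G)$. By (1), $L$ contains every frame that occurs with $s$ in $\Delta(G)$.

From this point on, the family of covers of $T_s$ is constant. The width $b$ is bounded, so it is eventually constant too. There are finitely many signatures, so $H$ stabilizes. Faithfulness and expansiveness give $\Delta(H)=\Delta(G)$. □

### 5.4 The information needed for learning

**Corollary 1** *If $\mathcal{CDG}_{k,\infty}(\mathcal R)$ is learnable from labelled DS, it is learnable from the triples (sentence, width, degree). For standard CDG, neither integer can be omitted.*

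*Proof* By Theorem 2, $\mathcal R$ is self-limited, so Theorem 5 applies.

The pair (sentence, degree) is a function of the unlabelled DS, and the pair (sentence, width) is a function of the labelled FA structure. In the limit points of Theorems 2(2) and 3, each $G_n$ misses a sentence of $G_*$. They therefore remain limit points for these two schemes, respectively. □

Both integers are bounded on the language of each target.

*Remark* For standard CDG, one bit per arc can also replace the dependency names. In an unlabelled DS, mark a local arc if it has the same name as the preceding tree arc leaving the same word on the same side. The width of a frame is one plus its number of unmarked arcs. So standard $k$-valued CDG are learnable from these marked structures.

## 6 Checking the conditions

### 6.1 Complexity

A *distance automaton* is a nondeterministic automaton whose transitions cost 0 or 1. The cost of an accepted word is the least total cost of an accepting run. It is decidable whether these costs are bounded (Hashiguchi 1982), and the problem is in PSPACE (Leung and Podolskiy 2004; Kirsten 2005).

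**Theorem 7** *For constructors given by nondeterministic automata, each of the three conditions of Theorem 1 is PSPACE-complete.*

*Proof* For a set $F$ of nullable constructors, build the usual automaton for $\Phi_F^*$, with cost 1 on each transition that starts a new factor. Take its product with an automaton for $Z$, where $Z$ is $\Sigma^*$ or $\mathrm{Fact}(\mathcal R)$. The result has polynomial size and accepts $\Phi_F^*\cap Z$. The cost of $z$ is the least $n$ with $z\in\Phi_F^n$. Testing boundedness for each $F$ in turn takes polynomial space. Finiteness of a constructor is decidable in polynomial time.

For hardness, we reduce from universality of nondeterministic automata, which is PSPACE-complete (Meyer and Stockmeyer 1972). Given $L\subseteq\Gamma^*$, add a letter $t$, put $\Gamma_1=\Gamma\cup\{t\}$, and let

$$R=(Lt)^*L\cup\Gamma_1\cup\{\varepsilon\},\qquad\mathcal R=\{R,\Gamma_1^+\}.$$

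Here $\mathrm{Fact}(\mathcal R)=R^*=\Gamma_1^*$, and some constructor is infinite. So all three conditions say that $R^n=\Gamma_1^*$ for some $n$.

If $L=\Gamma^*$, this holds with $n=1$. If $x\in\Gamma^*\setminus L$, no word of $R$ has the factor $txt$. Any factorization of $(txt)^n$ over $R$ must then cut each of the $n$ copies, so $(txt)^n\notin R^n$. □

Theorem 1 follows from Theorems 2, 3, 5, 6 and 7.

### 6.2 Extensions of standard CDG

When the usual iterated types are available, the condition for labelled structures is simpler.

**Theorem 8** *Suppose that $\mathcal R$ contains $d^*$ for every name $d$ that it uses. Then $\mathcal R$ is self-limited iff both of the following hold:*

1. *the words of the constructors have a bounded number of blocks;*
2. *for every nullable $R\in\mathcal R$ and every name $d$, the set $R\cap d^+$ is empty or infinite.*

*Proof* Suppose that $\mathcal R$ is self-limited. If $F$ consists of all the constructors $d^*$, then $\Phi_F^*$ contains $\mathrm{Fact}(\mathcal R)$, and the words of $\Phi_F^n$ have at most $n$ blocks. This gives 1. If $R$ is nullable and $R\cap d^+$ is finite and nonempty, then $R^*\cap d^*$ is an infinite subset of $\mathrm{Fact}(\mathcal R)$, while each $R^n\cap d^*$ is finite. This gives 2.

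Conversely, assume 1 and 2, and fix $F$ and $d$. The set $N=\{i:d^i\in\Phi_F\}$ is either $\{0\}$ or contains a progression $a+p\mathbb N$ with $p\ge1$. We claim that every sum of members of $N$ is a sum of boundedly many of them. This is the one-letter case of the finite power problem (Linna 1972).

The case $N=\{0\}$ is trivial. Otherwise, every member of $pa+p\mathbb N$ is a sum of $p$ members of $N$. In each class modulo $p$ that contains a sum, fix one such sum $r$. All but finitely many sums in that class lie in $r+pa+p\mathbb N$, which proves the claim.

Hence there is an $n$ with $\Phi_F^*\cap d^*\subseteq\Phi_F^n$ for all $F$ and $d$. Take a word of $\Phi_F^*$ with at most $b$ blocks, and factor it over $\Phi_F$. At most $b-1$ factors cross block boundaries, and those within one block can be replaced by $n$ factors. So the word is in $\Phi_F^{(n+1)b}$. By 1, $\mathcal R$ is self-limited. □

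Table 1 now follows. Its first three rows are immediate from Definition 6, and the last two follow from Example 1 and Theorem 8. Repetitions $d^+$ and plain choices $(a|b)$ can be added to standard CDG without losing learnability. Optional arguments violate condition 2. Iterated choices and iterated sequences with two different names violate condition 1.

## 7 Conclusion

A bound on the number of types per word is enough to learn standard CDG from treebanks, with no restriction on iteration or on discontinuous dependencies. The algorithm $\mathbf{ACC}^{(K,k)}$ combines this bound with the $K$-star approach: a lexicon may follow the repetition principle and still have $k$ exceptional types for each word.

For regular constructors in general, learnability depends on the constructors, on the kind of observation and on whether the degree is bounded or visible. It does not depend on $k$. Either all the $k$-valued classes are learnable, or the rigid class already has a limit point. A proposed extension of the type language by finitely many regular constructors can be tested for learnability by an algorithm.

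Two questions remain. First, our positive results apply to projective grammars, but the limit points of Theorem 2 use discontinuous dependencies. We have not determined the exact conditions for degree 0. Second, the learners of Sect. 5 are not efficient. Proposition 1 excludes polynomial data already for standard CDG, but polynomial update time may be attainable, as in Theorem 4, for other self-limited sets of constructors.
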